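# The Optimal PTAS Exponent for Stable k-Means in Fixed Dimension, Assuming Almost ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—Awasthi, Blum and Sheffet gave a PTAS for $k$-means on $(1+\alpha)$ weakly deletion-stable instances, with $k$ part of the input, and asked whether it can be made faster. We determine how much faster in every fixed dimension $d\ge2$, assuming Almost ETH (sparse 3-SAT has no $2^{N^{1-\Omega(1)}}$-time algorithm). Let $\gamma_2=1/3$, and let $\gamma_d=1-1/d$ for $d\ge3$. Under this hypothesis, for all fixed $\alpha,\eta>0$, no algorithm finds a $(1+\epsilon)$-approximation on these instances in time $2^{O((1/\epsilon)^{\gamma_d-\eta})}\mathrm{poly}(n)$. This remains true under the separation condition of Ostrovsky et al., and under the condition of Balcan et al. with large clusters.**

**We match the bound unconditionally. For fixed $d$ and $\alpha$ we give a deterministic scheme for weakly deletion-stable instances with running time $2^{\tilde O((1/\epsilon)^{\gamma_d})}\mathrm{poly}(n)$. The optimal exponent thus doubles between the plane and three dimensions.**

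## 1. Introduction

Ostrovsky et al. [21] proposed studying $k$-means instances in which $k-1$ centers are noticeably worse than $k$. Awasthi, Blum and Sheffet [2] showed that any constant gap $1+\alpha$ suffices for a PTAS, and that a milder condition, weak deletion-stability, already suffices. Their algorithm recovers most clusters directly. The remaining $O(1/(\alpha\epsilon))$ "expensive" clusters are handled by guessing or sampling, and they ask whether this step can be improved. Their hardness result excludes an FPTAS for $k$-median in finite metrics. It does not apply to Euclidean $k$-means.

Later, Cohen-Addad and Schwiegelshohn [8] proved that local search is a PTAS on these instances, and Goyal, Jaiswal and Kumar [11] reduced the running time to $O(dn^3(k/\epsilon)^{O(1/(\alpha\epsilon^2))})$. In fixed dimension a PTAS exists without any stability. The scheme of Cohen-Addad et al. [7] takes time $2^{\tilde O(1/\epsilon^{d-1})}n\,\mathrm{polylog}(n)$, and they prove a nearly matching Gap-ETH lower bound for the discrete problem on unrestricted instances. Karthik and Minzer [17] prove lower bounds under Almost ETH in high dimension, again on unrestricted instances. All of these schemes have an exponent at least linear in $1/\epsilon$. We know of no earlier quantitative lower bound for stable instances in fixed dimension.

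We show that the right exponent is
$$\gamma_2=\tfrac13,\qquad \gamma_d=1-\tfrac1d\quad(d\ge3).$$
Our main result is a reduction from 3-SAT with $N$ clauses to $(1+\epsilon)$-approximation of a stable instance in $\mathbb R^d$, with $1/(\alpha\epsilon)=O(N^{1/\gamma_d+\eta})$, for any integer $\alpha\ge1$ and any fixed $\eta>0$. Under Almost ETH, no scheme can therefore have an exponent smaller than $\gamma_d$. Conversely, with $K=\max\{2,1/(\alpha\epsilon)\}$, we give a scheme for weakly deletion-stable instances that runs in time $2^{\tilde O(K^{\gamma_d})}(nK)^{O(1+1/\alpha)}$.

Stability makes a reduction difficult because it reveals roughly where every center is. The formula has to be encoded in tiny displacements of the centers, and these shrink as the number of clusters grows. Wires laid out on a grid, as is usual in geometric reductions, need $N^{d/(d-1)}$ clusters. In our framework this would give the exponent $(d-1)/(d+1)$, which is optimal only in the plane. For $d\ge3$ we send whole bundles of wires across large empty regions, using only $O(\log^2N)$ clusters per wire.

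Several ingredients come from earlier work. Wire gadgets for planar $k$-means appear in [18]. The richer Voronoi diagrams of higher dimensions are studied in [10], and gaps between the plane and higher dimensions are known for exact clustering [6], [3]. We route wires with a Beneš network [5]. Our algorithm averages the cores of clusters as in [21], [2], and uses the observation from [8] that an approximate solution misses few optimal centers. It then uses random-sphere separators as in [12] and, in the plane, Voronoi separators [19] built on a small sample, in the spirit of [1], [13].

Section 2 fixes notation. Section 3 turns geometric constraint systems into stable instances, and Section 4 constructs these systems and proves the lower bound. Section 5 gives the matching algorithm, and Section 6 lists open problems.

## 2. Notation and Preliminaries

The input is a multiset $S$ of $n$ points in $\mathbb R^d$ and an integer $k\ge2$. Centers may be placed anywhere. We write $C_1^*,\dots,C_k^*$ for an optimal clustering, $c_i^*$ for its centers, $\mathsf{OPT}_i$ for the cost of $C_i^*$, and $\mathsf{OPT}$ for the total. The dimension $d$ is fixed. Hidden constants may depend on $d$, and in Section 4 also on $\eta$. Running times in Section 5 count arithmetic operations.

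**Fact 2.1.** *If a multiset $U$ has mean $\mu$, then $\sum_{x\in U}\|x-c\|^2=\sum_{x\in U}\|x-\mu\|^2+|U|\,\|c-\mu\|^2$ for every $c$.*

We use three stability conditions.

- An instance is *$(1+\alpha)$-ORSS separable* [21] if every clustering with $k-1$ clusters costs more than $(1+\alpha)\mathsf{OPT}$.
- It is *$(1+\alpha)$-BBG stable with large clusters* [4] if there are $\delta$ and a target clustering, all of whose clusters have more than $\delta n$ points, such that every $(1+\alpha)$-approximate clustering differs from the target on at most $\delta n$ points.
- It is *$(1+\alpha)$ weakly deletion-stable* [2] if, for all $i\ne j$, reassigning all of $C_i^*$ to $c_j^*$ raises the cost above $(1+\alpha)\mathsf{OPT}$.

Each of the first two implies the third [2, Claims 3.3 and 3.4]. By Fact 2.1, the third says that
$$|C_i^*|\,\|c_i^*-c_j^*\|^2>\alpha\,\mathsf{OPT}\qquad(i\ne j).\tag{1}$$

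*Almost ETH*, as stated in [17], asserts that for no $\eta>0$ can 3-SAT with $N$ variables and $O(N)$ clauses be decided in time $O(2^{N^{1-\eta}})$. It is weaker than ETH. The recently announced subexponential algorithm for 3-SAT (see [3, §1.2]) has exponent $N^{1-o(1)}$ and does not contradict it.

Call a CNF formula *regular* if every clause has two or three literals and every variable has exactly three occurrences, not all of the same sign. Its *size* is the number of variables plus the number of clauses.

**Fact 2.2.** *There are $\xi>0$ and a polynomial-time map from 3-CNF formulas $\psi$ with $N$ clauses to regular formulas $\varphi$ of size $N'\le N\log^{O(1)}N$ with the following property. If $\psi$ is satisfiable, so is $\varphi$. Otherwise every assignment falsifies at least $\xi N'$ clauses of $\varphi$.*

This follows from Dinur's quasi-linear PCP [9] and the linear-size reduction to bounded occurrences [22]. One then gives each occurrence its own variable and joins the copies by a cycle of implications. Taking disjoint copies of $\varphi$, we may assume that $N'$ exceeds any given constant.

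## 3. Stable Instances from Probe Systems

Our instances consist of heavy *sites*, which hold the centers nearly in place, and light *probes*. A probe pulls the center that serves it slightly toward itself, which saves a little cost. Part of the saving is lost when two probes pull one center in opposing directions.

**Definition 3.1.** *Let $A$ (the sites) and $X$ (the probes) be disjoint, finite, nonempty subsets of $\mathbb Z^d$. For $x\in X$, let $\mathcal N(x)$ be the set of sites nearest to $x$, and $\ell_x$ their distance from $x$. For an integer $L$, the pair is a* probe system of reach $L$ *if:*

1. *$\ell_x\le L$ for all $x$, and every site lies in at most four sets $\mathcal N(x)$;*
2. *for $x\ne y$ and $a\in\mathcal N(x)\cap\mathcal N(y)$, the product $\langle x-a,y-a\rangle$ is either $0$ or at most $-\ell_x^2\ell_y^2/L$. In the second case, $x$ and $y$ are* opposed at $a$.

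*A* choice *sends each probe $x$ to a site of $\mathcal N(x)$. A* conflict *is a pair of probes both sent to a site at which they are opposed. We write $\kappa$ for the least number of conflicts in a choice.*

### A. From Probe Systems to k-Means

Fix a probe system of reach $L$ and an integer $\alpha\ge1$. Put
$$M=\max\{|X|,L\},\qquad W=1000\,\alpha ML^2,\qquad \omega_x=\lceil L^2/\ell_x^2\rceil .$$
The instance has $W$ copies of each site and $\omega_x$ copies of each probe $x$, with $k=|A|$. Let $B=\sum_x\omega_x\ell_x^2$ and $G=\sum_x\omega_x^2\ell_x^2$. Since $1\le\ell_x\le L$,
$$\omega_x\le L^2\le\omega_x\ell_x^2\le2L^2,\qquad B\le2ML^2=\frac{W}{500\alpha},\qquad G\le L^2B,\qquad W\ge1000L^3 .$$

**Lemma 3.2.** *(a) The instance is $(1+\alpha)$-ORSS separable and $(1+\alpha)$-BBG stable with large clusters.*

*(b) $\mathsf{OPT}\ge B-G/W+2\kappa L^3/W$.*

*(c) If $\kappa=0$, then $\mathsf{OPT}\le B-G/W+L^4/W$.*

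*Proof:* (a) Using the sites as centers gives $\mathsf{OPT}\le B$. Consider any clustering with at most $k$ clusters and cost at most $(1+\alpha)\mathsf{OPT}\le W/250$. Every site has a center within distance $1/4$, since otherwise its copies pay at least $W/16$. Sites are at least $1$ apart, so there are exactly $k$ centers, one per site. This proves separability.

A copy of a site placed in another site's cluster pays at least $9/16$, so there are at most $W/140$ such copies. The probes have at most $B\le W/500$ copies in all. Take as target any partition that gives each site its own cluster, containing all of its copies, and set $\delta n=W/2$. This proves the second property.

(b) Take optimal centers, and send all copies of each point to one nearest center. Each site goes to its own center. Let $\sigma(x)$ be the site whose center receives the probe $x$, and let $v_x=x-\sigma(x)$. Centers lie within $1/4$ of their sites, so $\|v_x\|\le\ell_x+1/2\le2\ell_x$.

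Call $x$ *stray* if $\sigma(x)\notin\mathcal N(x)$. By integrality, a stray probe has $\|v_x\|^2\ge\ell_x^2+1$. Let $\mu$ be the total multiplicity of the stray probes. Let $P_a$ and $Q_a$ be the sums of $\omega_xv_x$ over the non-stray and the stray probes sent to $a$, respectively. By Fact 2.1, the cluster $C_a$ of $a$ costs
$$\sum_{\sigma(x)=a}\omega_x\|v_x\|^2-\frac{\|P_a+Q_a\|^2}{|C_a|},\tag{2}$$
where $|C_a|\ge W$. We have $\|P_a\|\le8L^2$ and $\sum_a\|Q_a\|\le2L\mu$, and Cauchy–Schwarz gives $\sum_a\|Q_a\|^2\le4B\mu$. Therefore
$$\mathsf{OPT}\ge B+\mu-\frac{\sum_a\|P_a\|^2+(32L^3+4B)\mu}{W}\ge B+\frac\mu2-\frac{\sum_a\|P_a\|^2}{W}.$$
Let $\kappa'$ count the conflicts among non-stray probes. Each has $\omega_x\omega_y\langle v_x,v_y\rangle\le-L^3$, so $\sum_a\|P_a\|^2\le G-2\kappa'L^3$. Redirecting a stray probe to a nearest site creates at most three conflicts, so $\kappa\le\kappa'+3\mu$. Since $6L^3/W\le1/2$, part (b) follows.

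(c) Cluster according to a conflict-free choice. Then $\sum_a\|P_a\|^2=G$ and $|C_a|\le W+4L^2$. By (2), the cost is at most
$$B-\frac{G}{W+4L^2}\le B-\frac GW+\frac{4L^2G}{W^2}\le B-\frac GW+\frac{L^4}{W}.\qquad∎$$

### B. From Formulas to Probe Systems

**Definition 3.3.** *A probe system* realizes *a regular formula $\varphi$ if it has a probe for each clause, a site for each variable, and for each occurrence a* wire
$$x_0,\ a_1,\ x_1,\ \dots,\ a_r,\ x_r,\ a_{r+1}$$
*from the clause probe $x_0$ to the variable site $a_{r+1}$, such that:*

1. *every probe other than a clause probe appears exactly once on the wires, and $\mathcal N(x_j)=\{a_j,a_{j+1}\}$ for $j\ge1$;*
2. *the wires of a clause have distinct first sites, and these form $\mathcal N(x_0)$;*
3. *the opposed pairs are exactly the pairs $x_{j-1},x_j$ at $a_j$, and the last probes of two wires of opposite sign at their common variable site.*

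**Claim 3.4.** *Suppose a probe system realizes $\varphi$. If $\varphi$ is satisfiable, then $\kappa=0$. In general, some assignment falsifies at most $\kappa$ clauses.*

*Proof:* Given a satisfying assignment, select for each clause the wire of a true literal. On selected wires, send every $x_j$ to $a_{j+1}$. On the other wires, send $x_j$ to $a_j$ for $j\ge1$. This choice has no conflict.

Conversely, take a choice with $\kappa$ conflicts. Set a variable to true if and only if the last probe of a positive wire is sent to its site. Each clause probe selects a wire. Unless two consecutive probes of that wire conflict, its last probe is sent to the variable site. The literal is then true, unless it is negative and that probe is in conflict there. So each falsified clause can be charged to a conflict, and no conflict is charged twice. ∎

## 4. A Lower Bound in Every Fixed Dimension

**Construction Intuition:** With $\Omega(N')$ conflicts, the relative gap in Lemma 3.2 has order $N'/(\alpha LM^2)$. The number of probes enters quadratically, but the reach enters only linearly. So we should use a few long probes in place of many short ones. A long probe needs a large ball free of sites, and in dimension at least three there is room to arrange this.

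### A. The Plane

**Claim 4.1.** *A regular formula of size $N'$ is realized in $\mathbb Z^2$ by a probe system of reach $16$ with $O(N'^2)$ probes, computable in polynomial time.*

*Proof:* We first draw the formula along the grid lines of $8\mathbb Z^2$. A *comb* consists of a junction, a middle prong going up from it, and two arms that go left and right and then bend upward into prongs. Each variable gets a comb on the bottom row, whose arms carry its two occurrences of equal sign. Each clause gets an inverted comb on the top row, without the middle prong if it has two literals.

Place the combs side by side, with all prongs in different columns, and give each occurrence its own row. Its path follows the variable's prong up to that row, runs along the row, and continues up the clause's prong. Paths meet only at junctions and at perpendicular crossings. Their total length is $O(N'^2)$.

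The sites are the points of $2\mathbb Z^2$ on the drawing, except for bends and junctions. There are three kinds of probes.

- Each drawn segment of length $2$ between two sites has a probe at its midpoint. Its nearest sites are the two endpoints.
- Each bend and each clause junction is a probe. Its nearest sites lie at distance $2$ along the incident paths.
- A variable junction, say at the origin, has probes at $(\pm1,1)$. Their nearest sites are $(\pm2,0)$ and $(0,2)$. The latter is the variable site.

From the variable site, the probes lie in directions $(1,-1)$, $(-1,-1)$ and $(0,1)$. The first two are orthogonal, and each is opposed to the third. At every other site, consecutive probes of a wire have negative inner product. At a crossing, probes of different wires are orthogonal. Finally, $\ell_x^2\le4$ and every negative inner product is at most $-1$, so the reach is $16$. ∎

### B. Three or More Dimensions

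Let $q=d-1\ge2$, and call the last coordinate the *height*. Fix a constant $b\ge3$ and put $C=80d$, $R_j=(Cb)^j$ and $\Sigma=\{0,\dots,b-1\}^q$. For $t\ge2$, an *address* $z\in\Sigma^t$ has horizontal position
$$p(z)=\sum_{j=1}^tR_jz_j .$$
We will route an arbitrary permutation of the addresses. A *level-$j$ operation*, for $1\le j<t$, is a permutation of $\Sigma^t$ that changes only the digits $z_j,z_{j+1}$, in a way that does not depend on $z_1,\dots,z_{j-1}$.

For level $j$, put $s=R_j/2$. A *block* consists of the addresses with given $z_j,\dots,z_t$. Its positions have the form $u+o$, with a common *base* $u=\sum_{i\ge j}R_iz_i\in2s\mathbb Z^q$ and *offsets* $o=\sum_{i<j}R_iz_i$. Note that
$$\|o\|_\infty\le R_j/C=s/(40d).\tag{3}$$
In a *round*, each block stays put or is translated by $s$ along a horizontal axis. We require that no point of $s\mathbb Z^q$ is used, as an old or a new base, by two blocks.

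**Claim 4.2.** *Every permutation of $\Sigma^t$ is a product of $O(t^2)$ operations, and every operation can be carried out in $O(1)$ rounds. These can be found in time polynomial in $|\Sigma|^t$.*

*Proof:* A permutation of $\Sigma\times U$ defines a $|\Sigma|$-regular bipartite multigraph on two copies of $U$. A proper edge coloring by $\Sigma$ factors the permutation into three, which change only the first, the second, and the first coordinate. By induction, a permutation of $\Sigma^t$ is a product of $2t-1$ permutations that each change one digit; this is the argument of [5]. To apply one of them, bring its digit to position $1$ by swaps of adjacent digits, apply a level-$1$ operation, and swap back. Each swap is itself an operation.

Now consider a level-$j$ operation. It permutes the $b^{2q}$ blocks that share a value of $g=\sum_{i\ge j+2}R_iz_i$. Give these blocks the box $g+[-R_j,bR_{j+1}]^q$. The boxes are disjoint, and each contains $O(1)$ points of $s\mathbb Z^q$.

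The lattice points of a box that lie outside $2s\mathbb Z^q$ are vacant. Since $q\ge2$, they form a connected set, and it is adjacent to every other lattice point of the box. The corner $g-R_j(1,\dots,1)$ is also vacant. We can thus exchange any two blocks in $O(1)$ rounds, parking one of them at the corner. All boxes work in parallel. ∎

**Claim 4.3.** *Fix $d\ge3$ and $\eta>0$. A regular formula of size $N'$ is realized in $\mathbb Z^d$ by a probe system of reach $O(N'^{1/(d-1)+\eta})$ with $O(N'\log^2N')$ probes, computable in polynomial time.*

*Proof:* Choose $b$ with $\log_bC\le\eta$, and take the least $t\ge2$ with $b^{q(t-1)}\ge N'$. Then $R_t=(b^t)^{1+\log_bC}=O(N'^{1/q+\eta})$. Give each variable and each clause its own value of $(z_2,\dots,z_t)$, and use the addresses with $z_1\in\{0,e_1,2e_1\}$ for its prongs. Choose a permutation that takes each occurrence's address at its variable to its address at its clause. Decompose it by Claim 4.2. Add an *idle* round, in which no block moves, at the start and at the end of every operation.

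*The paths.* A round with parameter $s$ occupies a horizontal slab of thickness $s$, and the slabs are stacked in order. Tile each slab by cubes of side $s$ centered above the points of $s\mathbb Z^q$. Choose coordinates so that the slab spans heights $0$ to $s$, and consider the address with offset $o$ in a block with base $0$.

If the block stays put, the path runs straight from $(o,0)$ to $(o,s)$, and we place a *long probe* at its midpoint. If the block moves by $se$, for a unit vector $e$, put $o_e=\langle o,e\rangle$. The path is
$$(o,\,0)\to(o,\ s/2-o_e)\to(o+se,\ s/2-o_e)\to(o+se,\ s),$$
and we place a long probe at each of its two corners.

A *mark* is a point where a path meets a face of a cube. Every long probe is equidistant from the marks before and after it: the distance is $s/2$ at a midpoint, $s/2-o_e$ at a first corner, and $s/2+o_e$ at a second corner. At each mark we place a *short probe*. We place sites on the path at distance $1$ before and after each mark, extending the path by $1$ at its two ends. All coordinates are integers.

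Keep only the paths of occurrences. Below the stack, attach a comb for each variable, and above it an inverted comb for each clause. Each comb lies in a vertical plane parallel to $e_1$. Its prongs have length $8$ and spacing $R_1$, and their tips are the end sites of its paths. It carries sites and probes as in Claim 4.1. Distinct combs are at least $R_2-2R_1$ apart, so their probes have the same nearest sites as in that claim.

*Nearest sites.* We check that the nearest sites of each probe on a path are exactly its two neighbors on the path. By (3), and since $s\ge360$, the sites at a mark lie within $s/20$ of the center of its face. Likewise, a long probe lies within $s/20$ of the center of its cube. Marks on a common face are at least $R_1$ apart. Hence any two marks are more than $2$ apart, which settles the short probes.

In an idle round, no site has height strictly between $1$ and $s-1$. So the nearest sites of a long probe are those directly below and above it.

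In any other round, a long probe is within $0.6s$ of its two neighbors. Sites outside the current operation are more than $s$ away, because an idle slab intervenes. Within the operation, all cubes belong to one tiling. The center of any face not on the probe's cube is at least $s\sqrt5/2$ from the center of that cube, so the sites at that face are also more than $s$ away.

By the definition of a round, only one block uses the probe's cube, so only its entry and exit faces carry marks. The sites at such a face lie in two hyperplanes parallel to it. The probe's neighbor is the foot of the perpendicular from the probe to the nearer hyperplane, so it is strictly the closest of these sites. The two neighbors are equally far from the probe, as required.

*Reach and size.* At each site on a path, the two probes lie in opposite directions, at distances $1$ and $\ell\le R_t$. Their inner product is $-\ell\le-\ell^2/R_t$. Thus the system has reach $R_t$ and realizes the formula. Each wire has $O(t^2)=O(\log^2N')$ probes. ∎

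### C. The Reduction

**Theorem 4.4.** *Fix $d\ge2$ and $\eta>0$. Given a 3-CNF formula $\psi$ with $N$ clauses and an integer $\alpha\ge1$, one can compute in time $\mathrm{poly}(N,\alpha)$ a $k$-means instance in $\mathbb Z^d$ and numbers $\tau,\epsilon>0$ with*
$$\frac1{\alpha\epsilon}=O\big(N^{1/\gamma_d+\eta}\big).$$
*The instance is $(1+\alpha)$-ORSS separable and $(1+\alpha)$-BBG stable with large clusters. If $\psi$ is satisfiable then $\mathsf{OPT}\le\tau$, and otherwise $\mathsf{OPT}>(1+\epsilon)\tau$.*

*Proof:* We may assume $\eta<1/2$. Apply Fact 2.2, then Claim 4.1 or Claim 4.3 (with $\eta/2$), and then the construction of Section 3-A. For large $N'$ we have $\xi N'\ge L$. Set
$$\tau=B-\frac GW+\frac{L^4}W,\qquad \epsilon=\frac{\xi N'}{5000\,\alpha LM^2},$$
and note that $0<\tau\le2B\le4ML^2$.

By Claim 3.4 and Lemma 3.2, a satisfiable $\psi$ gives $\mathsf{OPT}\le\tau$. An unsatisfiable $\psi$ gives $\kappa\ge\xi N'$, and so
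$$\mathsf{OPT}-\tau\ge\frac{(2\xi N'-L)L^3}{W}\ge\frac{\xi N'L}{1000\,\alpha M}>\epsilon\tau .$$
Finally, $1/(\alpha\epsilon)=O(LM^2/N')$. This is $O(N'^3)$ for $d=2$, and $O(N'^{d/(d-1)+\eta/2}\log^4N')$ for $d\ge3$. ∎

**Theorem 4.5.** *Assume Almost ETH, and fix $d\ge2$, $\alpha>0$ and $0<\eta<\gamma_d$. No algorithm, given $\epsilon$ and a $(1+\alpha)$ weakly deletion-stable instance in $\mathbb R^d$, finds a $(1+\epsilon)$-approximate clustering in time $2^{O((1/\epsilon)^{\gamma_d-\eta})}\mathrm{poly}(n)$. This holds even for instances that are both $(1+\alpha)$-ORSS separable and $(1+\alpha)$-BBG stable with large clusters.*

*Proof:* Apply Theorem 4.4 with $\lceil\alpha\rceil$ and $\eta$, run the algorithm, and compare the cost of its output with $(1+\epsilon)\tau$. This decides $\psi$ in time $2^{O(N^c)}\mathrm{poly}(N)$, where $c=(1/\gamma_d+\eta)(\gamma_d-\eta)<1$. ∎

Randomized algorithms are excluded in the same way by the randomized form of the hypothesis. Assuming only $\mathsf P\ne\mathsf{NP}$, Theorem 4.4 rules out an FPTAS for stable instances in the plane, for every fixed $\alpha$.

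## 5. A Matching PTAS for Weakly Deletion-Stable Instances

Let the instance be $(1+\alpha)$ weakly deletion-stable, let $\epsilon\le1$, and put $K=\max\{2,1/(\alpha\epsilon)\}$. Decreasing $\epsilon$ if necessary, assume $\epsilon=1/(\alpha K)$. Compute a constant-factor approximation with $k$ centers in polynomial time [16]. If its cost is $0$, we are done. Otherwise rescale so that $1\le\mathsf{OPT}\le w$ for a known constant $w$. It suffices to achieve additive error $O(\epsilon)$.

Write $n_i=|C_i^*|$ and $s_i=\min_{j\ne i}\|c_i^*-c_j^*\|$. By (1), $n_is_i^2\ge\alpha$. Call a cluster *heavy* if $\mathsf{OPT}_i>10^{-6}\alpha$, and *light* otherwise. There are $O(1/\alpha)$ heavy clusters. Unlike the threshold for expensive clusters in [2], this one does not involve $\epsilon$.

**Algorithm Intuition:** We first locate every center roughly. What remains is to choose an integer displacement vector for each center, and these vectors have total length $O(K)$. We find them by divide and conquer, guessing only $\tilde O(K^{\gamma_d})$ of them at each step.

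> 1) **Guessing Stage:** Enumerate rough centers for all clusters, and accurate centers for the heavy ones (Claim 5.1).
> 2) **Anchoring Stage:** For each guess, compute an anchor and a set of candidate positions for each light cluster (Lemma 5.2).
> 3) **Separating Stage:** Select positions by the recursion of Section 5-B if $d\ge3$, or of Section 5-C if $d=2$.
> 4) Output the cheapest set of $k$ centers found.

Figure 1. The approximation scheme.

### A. Reducing to Small Displacements

**Claim 5.1.** *We can list $(nK)^{O(1+1/\alpha)}$ guesses, one of which consists of the set of heavy clusters, points $b_i$ with $\|b_i-c_i^*\|\le s_i/100$ for all $i$, and points $z_i$ with $n_i\|z_i-c_i^*\|^2\le10^{-6}\alpha\epsilon$ for all heavy $i$.*

*Proof:* By Markov's inequality, at least half of a light cluster lies within $s_i/200$ of $c_i^*$. If the approximate solution has no center within $s_i/100$ of $c_i^*$, these points pay $\Omega(n_is_i^2)=\Omega(\alpha)$ in it. So the approximate solution supplies $b_i$ for all but $O(1/\alpha)$ clusters.

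For any cluster, the mean of $m$ independent uniform samples has expected squared distance $\mathsf{OPT}_i/(mn_i)$ from $c_i^*$ [15]. Hence the mean of some $1+\lfloor10^4\mathsf{OPT}_i/\alpha\rfloor$ data points can serve as $b_i$. The missing clusters need $O(1/\alpha)$ points in total. We enumerate these points, the centers to be replaced, and the set of heavy clusters.

For each heavy cluster, also guess $n_i$ and a data point within $\sqrt{w/n_i}$ of $c_i^*$. A grid of $O(K^{d/2})$ points around it contains a valid $z_i$. ∎

Fix the correct guess, and let $Z$ be the set of the points $z_i$. For light $i$, let the *core* $T_i$ consist of the data points within $\frac14\min_{j\ne i}\|b_i-b_j\|$ of $b_i$. This minimum lies between $0.98s_i$ and $1.02s_i$. So $T_i\subseteq C_i^*$, and $T_i$ contains every data point within $s_i/5$ of $c_i^*$. Let the *anchor* $a_i$ be the mean of $T_i$, and put
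$$W_i=|T_i|\ge n_i/2,\qquad \rho_i=\sqrt{\frac{\alpha}{100W_i}}\le\frac{s_i}7,\qquad \theta_i=\frac{\|c_i^*-a_i\|}{\rho_i}.$$
Since $W_i(c_i^*-a_i)=\sum_{x\in C_i^*\setminus T_i}(x-c_i^*)$, we have
$$\theta_i\le\frac{100}\alpha\sum_{x\in C_i^*\setminus T_i}\rho_i\|x-c_i^*\|\le\frac{100\,\mathsf{OPT}_i}{\alpha}\le10^{-4}.\tag{4}$$
Let $Y$ be the multiset of points in no core. It follows that
$$\|a_i-a_j\|\ge3(\rho_i+\rho_j)\quad(i\ne j),\qquad \|x-a_i\|\ge\rho_i\quad(x\in Y).\tag{5}$$

A tuple $c=(c_i)$, indexed by the light clusters, is *admissible* if $\|c_i-a_i\|\le\rho_i/100$ for all $i$. Define
$$\Phi(c)=\sum_iW_i\|c_i-a_i\|^2+\sum_{x\in Y}\mathrm{dist}\big(x,Z\cup\{c_i\}_i\big)^2,$$
and let $\Phi_0=\sum_i\sum_{x\in T_i}\|x-a_i\|^2$. The centers $Z\cup\{c_i\}_i$ cost at most $\Phi_0+\Phi(c)$. Applying Fact 2.1 to the optimal partition gives
$$\Phi_0+\Phi(c)\le\mathsf{OPT}+O(\epsilon)+\sum_in_i\|c_i-c_i^*\|^2 .\tag{6}$$
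Let $D(x)$ be the distance from $x$ to the nearest anchor or point of $Z$. Taking $c_i=a_i$ in (6), and using (4) and $n_i\rho_i^2\le\alpha/50$, we get
$$\sum_{x\in Y}D(x)^2=O(1).\tag{7}$$

Let $Y_i$ consist of the points $x\in Y$ with $\|x-a_i\|\le2D(x)$ and
$$\|x-a_i\|\le\|x-a_j\|+(\rho_i+\rho_j)/100\quad\text{for every anchor }a_j.\tag{8}$$
If $c$ is admissible and $c_i$ is a nearest center of $x\in Y$, then $x\in Y_i$, by (5).

We also have $C_i^*\setminus T_i\subseteq Y_i$. Indeed, such a point $x$ satisfies (8) by (4). It is at least $s_j/5$ from every $c_j^*$, so replacing $c_j^*$ by $a_j$ or $z_j$ changes that distance by at most 5%. Thus $D(x)\ge0.95\|x-c_i^*\|$ and $\|x-a_i\|\le1.05\|x-c_i^*\|$.

Put $\Lambda=200wK$. Call $a_i$ *active* if
$$\sum\big\{D(x)^2:\ x\in Y_i,\ \|x-a_i\|\le2\Lambda\rho_i\big\}\ge\frac1{400K}.$$
The *positions* of an active anchor form the set
$$P_i=\{a_i+\epsilon\rho_iu:\ u\in\mathbb Z^d,\ \|u\|\le\Lambda,\ \epsilon\|u\|\le1/100\}.$$
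An inactive anchor has $P_i=\{a_i\}$.

**Lemma 5.2.** *There are $O(K^{d+1})$ active anchors. There are positions $c_i^\circ=a_i+\epsilon\rho_iu_i\in P_i$ with $\sum_i\|u_i\|\le\Lambda$ and $\Phi_0+\Phi(c^\circ)\le\mathsf{OPT}+O(\epsilon)$.*

*Proof:* The anchors whose sums include a given $x$ lie within $2D(x)$ of $x$ and have $\rho_i\ge D(x)/(2\Lambda)$. By (5), there are $O(K^d)$ of them. With (7), this gives the first assertion.

Obtain $u_i$ by rounding each coordinate of $(c_i^*-a_i)/(\epsilon\rho_i)$ toward zero. By (4), $\epsilon\|u_i\|\le10^{-4}$ and $\sum_i\|u_i\|\le\sum_i\theta_i/\epsilon\le\Lambda$. Also $\|c_i^\circ-c_i^*\|\le\rho_i\min\{\sqrt d\,\epsilon,\theta_i\}$, so
$$n_i\|c_i^\circ-c_i^*\|^2=O(\alpha\epsilon\theta_i)=O(\epsilon\,\mathsf{OPT}_i).$$
The cost bound now follows from (6).

It remains to show that $a_i$ is active whenever $u_i\ne0$. In that case $\theta_i\ge\epsilon$, so the sum in (4) is at least $1/(100K)$. The points with $\|x-c_i^*\|>\Lambda\rho_i$ contribute at most $\mathsf{OPT}_i/\Lambda\le1/(200K)$. Each other point lies in $Y_i$, is within $2\Lambda\rho_i$ of $a_i$, and contributes at most $\|x-c_i^*\|^2\le2D(x)^2$. ∎

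The remaining task is to find positions $c$ with $\Phi(c)\le\Phi(c^\circ)+O(\epsilon)$.

### B. Three or More Dimensions

A *move* assigns to an anchor $a_i$ a position $a_i+\epsilon\rho_iu\in P_i$ with $u\ne0$. Its *length* is $\|u\|\ge1$. Its *range* consists of $a_i$ and the points of $Y_i$ within $\|u\|\rho_i$ of $a_i$. There are $K^{O(1)}$ moves.

The value of $\Phi$ does not change if $x$ is allowed to use $c_i$ only when $x\in Y_i$. Impose this restriction, and define $\tilde\Phi$ by one more change: a point outside the range of the move of $a_i$ measures its distance to $a_i$ instead of $c_i$. For such a point, $\|c_i-a_i\|\le\epsilon\|x-a_i\|$, so its squared distance changes by at most $12\epsilon D(x)^2$. By (7), $|\tilde\Phi-\Phi|=O(\epsilon)$. In $\tilde\Phi$, what a point pays depends only on the moves whose ranges contain it.

A ball *splits* a move if the range has points both inside and outside the ball. Let $\zeta=1/(9^d+1)$.

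**Lemma 5.3.** *There is $T=O(K^{1-1/d}\log^2K)$ with the following property. Let $E$ be a set of more than $T$ moves of distinct anchors, of total length at most $\Lambda$. Then some closed ball centered at one of these anchors splits at most $T$ moves of $E$, and has at most $(1-\zeta)|E|$ of their anchors on either side.*

*Proof:* We consider only anchors of $E$, and may assume $\zeta|E|\ge2$. Let $B(o,r)$ be a smallest ball that is centered at an anchor and contains at least $\zeta|E|$ anchors. The anchors in $B(o,2r)$ can be covered by $9^d$ balls of radius $r/2$ centered at anchors, so there are at most $9^d\zeta|E|=(1-\zeta)|E|$ of them. Hence every radius in $[r,2r]$ gives the required balance. Pick one uniformly at random.

Only ranges that meet $B(o,2r)$ can be split. By (8) and (5), their anchors satisfy $\|a_i-o\|\le4r+\|a_i-o\|/300$, and so lie in $B(o,5r)$. For each such range, let $x_i$ be its farthest point from $a_i$, and put $L_i=\|x_i-a_i\|$ and $\ell_i=\min\{L_i,r\}$. The move is split with probability at most $2\ell_i/r$.

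Since $|E|\le\Lambda$, the moves with $\ell_i\le r/K$ contribute $O(1)$ to the expected number of splits. Divide the others into $O(\log^2K)$ classes, in each of which $\ell_i\in[\ell,2\ell)$ and the lengths lie in $[\lambda,2\lambda)$, with $\lambda\ge1$. We bound the size $m$ of a class in two ways. First, $m=O(K/\lambda)$, by the bound on total length.

Second, in this class $\rho_i\ge\ell/(2\lambda)$, so its anchors are at least $3\ell/\lambda$ apart. Put $v_i=(x_i-a_i)/L_i$. Divide the class into $O((r/\ell)^d)$ groups, so that in each group the anchors are within $\ell/10$ of one another and the $v_i$ are within $1/10$ of a common unit vector $v$. Let $y=a_j-a_i$ for two anchors of a group. By (8) and (5), $\|x_i-a_j\|\ge L_i-\|y\|/300$. Squaring gives
$$\langle y,v_i\rangle\le\frac{\|y\|^2}{2L_i}+\frac{\|y\|}{300}\le\frac{\|y\|}{10}.$$
The same holds with $i$ and $j$ exchanged, so $|\langle y,v\rangle|\le\|y\|/5$. Projection onto $v^\perp$ therefore shrinks distances within the group by less than a factor of $2$. Packing in dimension $d-1$ bounds the group's size by $O(\lambda^{d-1})$. Thus $m=O((r/\ell)^d\lambda^{d-1})$.

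Combining the two bounds,
$$m=m^{1-1/d}\,m^{1/d}=O(K^{1-1/d}\,r/\ell).$$
So each class contributes $O(K^{1-1/d})$ splits in expectation. ∎

We now minimize $\tilde\Phi$ recursively. A call receives the moves committed so far, a set of available moves, and a subset of $Y$. It tries every set of at most $T$ available moves of distinct anchors as a complete answer. Unless it is at the maximum depth, it also combines each such set with each ball centered at an active anchor, as follows.

1. Commit the set. Discard the other moves of its anchors, and all remaining moves that the ball splits.
2. Recurse on the moves and points inside the ball, and separately on those outside.

The call returns the cheapest answer, counting the terms $W_i\|c_i-a_i\|^2$ of its moves and the payments of its points. Only $K^{O(1)}$ balls need to be tried, since a move changes status only when the radius passes the nearest or the farthest point of its range.

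The two recursive calls share no anchor, and neither affects the payments in the other. By Lemma 5.3 and induction, depth $O(\log K)$ suffices for the moves of $c^\circ$ to be among the solutions considered. The output therefore has $\tilde\Phi(c)\le\tilde\Phi(c^\circ)$, and so $\Phi(c)\le\Phi(c^\circ)+O(\epsilon)$.

### C. The Plane

Give anchor $a_i$ the *weight*
$$h_i=\frac{200}\alpha\sum_{x\in Y_i}\rho_i\|x-a_i\| .$$
By (4), $\theta_i\le h_i$. So we may delete from $P_i$ all positions farther than $h_i\rho_i$ from $a_i$, without losing $c^\circ$.

**Claim 5.4.** *If $d=2$, the total weight $H=\sum_ih_i$ is $O(1/\alpha)$.*

*Proof:* Fix $x\in Y$, and draw the circle about $x$ of radius $\min_j(\|x-a_j\|+\rho_j/100)$. If $x\in Y_i$, then by (8) this circle passes within $\rho_i/100$ of $a_i$. Its radius is then between $0.99\rho_i$ and $3D(x)$, and it has an arc of length $\rho_i$ inside $B(a_i,\rho_i)$. These disks are disjoint by (5). Hence $\sum_{i:x\in Y_i}\rho_i=O(D(x))$, and the claim follows from (7). ∎

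A *subproblem* consists of a set $J$ of active anchors, points $Y'\subseteq Y$, and fixed centers $Z'$. Its objective is
$$\sum_{i\in J}W_i\|c_i-a_i\|^2+\sum_{x\in Y'}\mathrm{dist}\big(x,\ Z'\cup\{c_i:i\in J,\ x\in Y_i\}\big)^2 ,$$
and its weight is $h=\sum_{i\in J}h_i$. At the root, $J$ consists of all active anchors, $Y'=Y$, and $Z'$ consists of $Z$ and the inactive anchors. The objective there equals $\Phi$.

In any subproblem, changing $c_i$ within $P_i$ changes the objective by at most
$$W_ih_i^2\rho_i^2+\sum_{x\in Y_i}5h_i\rho_i\|x-a_i\|=O(\alpha h_i^2).\tag{9}$$
Because this bound is quadratic, we can afford to disturb all the centers in a disk of small weight.

Add three *dummy* points whose triangle contains all positions in its interior. Place them farther from each point of $Y$ than any position is, and farther than $2\rho_i$ from each $a_i$.

A *cut* of length $t$ is a cyclic sequence $p_1,\dots,p_t$ of dummies and positions of distinct anchors in $J$, together with open disks $\Delta_1,\dots,\Delta_t$. The boundary of $\Delta_l$ passes through $p_l$, $p_{l+1}$ and a third point, which is a dummy or a position of an anchor in $J$. Let $v_l$ be the center of $\Delta_l$, let $U=\bigcup_l\Delta_l$, and let $\Gamma$ be the closed polygon $p_1v_1p_2v_2\cdots p_tv_t$. The *side* of a point is the parity of the winding number of $\Gamma$ around it, with points of $\Gamma$ on side $0$.

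A cut produces two subproblems as follows.

1. The anchors of the $p_l$ are fixed at those positions, and we pay their terms $W_i\|c_i-a_i\|^2$.
2. Every other anchor of $J$ with $P_i\subseteq U$ is fixed at $a_i$.
3. The remaining anchors, and the points of $Y'$, are divided by side. Both subproblems receive all fixed centers.

All positions of a remaining anchor lie on the same side as the anchor. To see this, suppose $B(a_i,\rho_i/100)$ meets $\Gamma$ at a point $y$ on the segment from $v_l$ to $p\in\{p_l,p_{l+1}\}$. Then $\|y-p\|>\rho_i$, by (5) or by the choice of the dummies. The open disk about $y$ of radius $\|y-p\|$ lies in $\Delta_l$ and contains $P_i$, so $a_i$ was fixed in step 2.

**Lemma 5.5.** *Let $r$ exceed a sufficiently large constant. A subproblem of weight $h>0$ has a cut of length at most $t=O(\sqrt{r\log r})$ whose two subproblems each have weight at most $3h/4$. Their optima, plus the terms paid in step 1, exceed the original optimum by at most $O(\alpha th^2/r^2)$.*

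*Proof:* Let $c$ be optimal for the subproblem, and give $c_i$ the weight $h_i$. By the $\epsilon$-net theorem [14], there is a set $R$ of $O(r\log r)$ of the $c_i$ such that every open disk avoiding $R$ has weight at most $h/r$. Take a Delaunay triangulation of $R$ and the dummies. Points of $R$ keep their weights as vertices. Assign every other $c_i$ to a closed triangle containing it. It lies in that triangle's open circumdisk, so each face has weight at most $h/r$.

We use Miller's theorem [20]. A plane triangulation with $m$ vertices and nonnegative weights on vertices and faces, in which no face has more than $2/3$ of the total, has a simple cycle of length $O(\sqrt m)$ with at most $2/3$ of the weight strictly on each side. Let $\Gamma_0=p_1p_2\cdots$ be such a cycle. For $\Delta_l$, take the circumdisk of a bounded triangle incident to $p_lp_{l+1}$. Then $U$ avoids $R$ and has weight at most $th/r$.

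The curves $\Gamma$ and $\Gamma_0$ differ by the triangles $p_lv_lp_{l+1}$, which lie in $U$ except for the points $p_l$. So the two curves separate all other centers outside $U$ in the same way. Each subproblem thus has weight at most $2h/3+th/r\le3h/4$.

Now change every $c_i\in U$: to $a_i$ if $P_i\subseteq U$, and otherwise to a position outside $U$. By (9), this costs at most
$$O(\alpha)\sum_l\Big(\sum_{c_i\in\Delta_l}h_i\Big)^2=O(\alpha th^2/r^2).$$
Suppose that a point $x$ now uses the center $c_i$ of a remaining anchor on the other side. The segment $xc_i$ meets $\Gamma$ at a point $y$ between some $v_l$ and $p\in\{p_l,p_{l+1}\}$. Since $c_i\notin\Delta_l$,
$$\|y-c_i\|\ge\|v_l-c_i\|-\|v_l-y\|\ge\|v_l-p\|-\|v_l-y\|=\|y-p\|.$$
Hence $\|x-p\|\le\|x-c_i\|$. So $p$ is not a dummy, and $x$ may use the fixed center $p$ instead. The modified solution therefore restricts to the two subproblems at no further cost. ∎

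The algorithm takes $r=\Theta(K^{2/3}\log K)$, so that $t=O(K^{1/3}\log K)$ and $t/r^2=O(1/K)$. A call may stop and set $c_i=a_i$ for all $i\in J$, which by (9) loses $O(\alpha h^2)$. Unless it is at the maximum depth $j_0=\lceil\log_{4/3}K\rceil$, it also tries every cut of length at most $t$ and recurses. It returns the option of least total value. Every point is charged its distance to an actual center, so the value at the root is an upper bound on $\Phi$ of the output.

Follow the cuts given by Lemma 5.5, stopping at weight $0$ or at depth $j_0$. At depth $j$ the weights sum to at most $H$ and each is at most $(3/4)^jH$, so their squares sum to at most $(3/4)^jH^2$. By Claim 5.4, the total loss is
$$O\big(\alpha H^2\,(t/r^2+(3/4)^{j_0})\big)=O\big(1/(\alpha K)\big)=O(\epsilon).$$

### D. Runtime Analysis

We abandon any guess that produces an empty core, or more active anchors than Lemma 5.2 allows. Both recursions have depth $O(\log K)$. A call makes $K^{O(T)}$ recursive calls when $d\ge3$, and $K^{O(t)}$ when $d=2$, with $\mathrm{poly}(n,K)$ work for each. Multiplying by the number of guesses, and scaling $\epsilon$ by a constant, we obtain the following.

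**Theorem 5.6.** *Fix $d\ge2$. Given $\alpha>0$, $0<\epsilon\le1$ and a $(1+\alpha)$ weakly deletion-stable instance in $\mathbb R^d$, a deterministic algorithm finds a $(1+\epsilon)$-approximate $k$-means clustering in time*
$$2^{O(K^{\gamma_d}\log^4K)}\,(nK)^{O(1+1/\alpha)},\qquad K=\max\{2,1/(\alpha\epsilon)\}.$$

## 6. Discussion and Open Problems

Under Almost ETH, Theorems 4.5 and 5.6 determine the exponent of $1/\epsilon$ for every fixed $d\ge2$ and $\alpha>0$. For $\alpha\ge1$, the reduction and the algorithm are governed by the same quantity $1/(\alpha\epsilon)$, which is the order of the bound on the number of expensive clusters in [2].

We have not determined the dependence on $\alpha$ as $\alpha\to0$. Our reduction keeps the total cost of the probes below the cost of giving up one site, so it gains nothing from small $\alpha$. Our algorithm pays $n^{O(1/\alpha)}$. How does the complexity pass from $2^{\tilde O((1/\epsilon)^{\gamma_d})}$ to the bound $2^{\tilde O(1/\epsilon^{d-1})}$ for unrestricted instances?

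Both proofs use the fact that an optimal center is a mean. It is open whether stable $k$-median in $\mathbb R^d$ has the same exponents.
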